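# The exact order of error of the CUSUM test for change in mean of exchangeable time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the studentized CUSUM test for change in mean, with critical values taken from Kolmogorov's law. For every exchangeable sample, with no moment assumption, the uniform error of this approximation is bounded above and below by absolute multiples of the expected sum of the absolute cubes of the normalized residuals. This gives the exact order of the error for Gaussian noise with arbitrary variances in random order. For nondegenerate i.i.d. data, the error vanishes if and only if the law is in the domain of attraction of the normal law, and it is $O(n^{-1/2})$ if and only if the third moment is finite. We also bound the relative error in the tail. For such data with a finite fourth moment, it vanishes uniformly for thresholds up to $o(n^{1/4})$ and no further. The proofs rest on a Wiener–Hopf identity for a finite population.

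*AMS classification codes:* 62G10, 60F05, 60F10, 60G09, 60G50

## 1. Introduction

Consider the model $y_t=\mu_t+\sigma_t\varepsilon_t$, $1\le t\le n$, and the hypothesis $H_0$ that $\mu_t$ is constant. The Lagrange multiplier statistic for $H_0$ is the studentized CUSUM
$$
\mathcal B_n=\frac1{\sqrt n\,\widehat\sigma}\max_{k\le n}\Big|\sum_{t=1}^k(y_t-\widehat\mu)\Big|,\qquad \widehat\mu=\frac1n\sum_{t=1}^n y_t,\quad \widehat\sigma^2=\frac1n\sum_{t=1}^n(y_t-\widehat\mu)^2 .
$$
Its p-value is computed from the tail of the supremum of a Brownian bridge $B$,
$$
\overline K(x)=P\big(\sup|B|\ge x\big)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}.
$$
Boutahar (2011) justifies this limit for Gaussian errors and a fixed bounded sequence $(\sigma_t)$ whose squares have a convergent average. In his simulations the test under-rejects even with constant variance and $n=1000$, and his application reads a p-value far in the tail. Three questions follow. For which errors is the approximation valid, how large is its error, and how far into the tail can it be used?

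Some homogeneity in time is needed, since a variance break at a fixed fraction of the sample changes the limit. See Górecki et al. (2018), and Heinrichs and Mies (2026) for a recent pivotal test. We answer the three questions when the observations are exchangeable under $H_0$. This allows variances of any size, provided their order is random. It does not cover unequal variances in a deterministic order, or general serial dependence.

For a single sum such questions are well understood. Bolthausen (1984) gives the Berry–Esseen bound for permutation sums. For Student's statistic, Giné et al. (1997) characterize convergence, Bentkus and Götze (1996) prove the Berry–Esseen bound, Hall and Wang (2004) find the exact rate, and Jing et al. (2003) bound the relative error.

Less is known for $\mathcal B_n$. Its convergence follows from Billingsley (1968, Section 24) or Csörgő et al. (2003). The invariance principle for i.i.d. sums has rate $n^{-1/8}$ under three moments (Borovkov, 1973) and $n^{-1/2}\log n$ under exponential moments (Komlós et al., 1976). Barbour and Janson (2009) treat smooth functionals of permutation processes.

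Nagaev (1970) obtains the rate $n^{-1/2}$ for a random walk between fixed boundaries. Liu et al. (2013) and Liu et al. (2026) obtain moderate deviations for the self-normalized maximum of partial sums. These results do not include the recentring at $\widehat\mu$. Precise approximations with recentring are available for Gaussian data (James et al., 1987) and for two-valued data (Borovkov, 1962; Wei and Dudley, 2012). To our knowledge, neither a Berry–Esseen bound of optimal order nor a matching lower bound was known for $\mathcal B_n$ with general errors.

Our main tool is an exact identity between the observations and the record increments of the CUSUM path. It is derived from the classical factorization of Spitzer (1956) and Baxter (1958); see Feller (1971, Chapters XII and XVIII).

## 2. Distance to the limiting distribution under the null

Put
$$
a_t=\frac{y_t-\widehat\mu}{\sqrt n\,\widehat\sigma},\qquad L_p=\sum_{t=1}^n|a_t|^p,\qquad \delta=\max_t|a_t|,\qquad \Delta_n=\sup_{x>0}\big|P(\mathcal B_n\ge x)-\overline K(x)\big|.
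$$
Then $n^{-1/2}\le L_3\le1$ and $L_3^2\le L_4\le L_3$. If all observations are equal, set $\mathcal B_n=0$ and $L_3=L_4=1$. We write $P^*$ for probability given the order statistics. The letters $C$ and $c$ denote positive absolute constants, which we do not evaluate.

**Theorem 1.** *Assume that $(y_1,\dots,y_n)$ is exchangeable, $n\ge2$.*

*(i) For every $x>0$,*
$$
\big|P^*(\mathcal B_n\ge x)-\overline K(x)\big|\le C L_3(1+x)^4e^{-2x^2}.
$$
*(ii) There is a fixed probability density $\pi$, with compact support in $(0,\infty)$ and independent of $n$ and of the data, such that*
$$
\int\big\{\overline K(x)-P^*(\mathcal B_n\ge x)\big\}\,\pi(x)\,dx\ge cL_3 .
$$
*Consequently*
$$
c\,EL_3\le\Delta_n\le C\,EL_3 .\tag{1}
$$

All proofs are in the Appendix.

**Remark 1.** The error in (ii) has the same sign for every data set: on average over thresholds, the test under-rejects. It therefore cannot cancel between samples. In particular $\Delta_n\ge cn^{-1/2}$ for every exchangeable law.

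**Corollary 1.** *Let $y_t=\mu+\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. $N(0,1)$. Let $(\sigma_t)$ be a fixed list of positive numbers, put in uniformly random order independently of $(\varepsilon_t)$. Then*
$$
c\,\frac{\sum\sigma_t^3}{(\sum\sigma_t^2)^{3/2}}\le\Delta_n\le C\,\frac{\sum\sigma_t^3}{(\sum\sigma_t^2)^{3/2}} .
$$

Thus in this model the Kolmogorov limit holds if and only if $\max\sigma_t^2/\sum\sigma_t^2\to0$.

**Corollary 2.** *Let the $y_t$ be i.i.d. with a fixed nondegenerate law.*

*(a) $\Delta_n\to0$ if and only if this law is in the domain of attraction of the normal law.*

*(b) $\Delta_n=O(n^{-1/2})$ if and only if $E|y_1|^3<\infty$. In that case $\Delta_n\le Cn^{-1/2}E|y_1-\mu|^3/\sigma^3$, where $\mu$ and $\sigma^2$ are the mean and variance.*

## 3. Accuracy of small p-values

### 3.1 Relative error

**Theorem 2.** *Assume that $(y_1,\dots,y_n)$ is exchangeable. For every $x>0$,*
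$$
\Big|\frac{P^*(\mathcal B_n\ge x)}{\overline K(x)}-1\Big|\le C\min\big\{1,\ (1+x)L_3+x^4L_4\big\}.
$$

The usual Cramér term $x^3L_3$ is absent. For Student's statistic this term limits the range to $o(n^{1/6})$ when the errors are skewed.

### 3.2 The end of the range

Let $w=\sum a_t^3$, so that $w^2\le L_4$.

**Theorem 3.** *Consider a sequence of nonconstant data sets, each in uniformly random order. Let the thresholds $x$ satisfy $x\to\infty$, $x\delta\to0$ and $x^4L_4=O(1)$. Then*
$$
\frac{P^*(\mathcal B_n\ge x)}{\overline K(x)}=\exp\Big\{-\frac43x^4L_4+\frac89x^4w^2\Big\}+o(1).
$$

**Corollary 3.** *Let the $y_t$ be i.i.d. with a fixed nondegenerate law, and put $r_n(x)=P(\mathcal B_n\ge x)/\overline K(x)$.*

*(a) If $E|y_1|^p<\infty$ with $2<p<4$, then $r_n(x)\to1$ uniformly in $0<x\le n^{1/2-1/p}$.*

*(b) If $Ey_1^4<\infty$, then $r_n(x)\to1$ uniformly in $0<x\le x_n$ if and only if $x_n=o(n^{1/4})$. With $\gamma_3,\gamma_4$ the standardized third and fourth moments, for each $\xi>0$,*
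$$
r_n(\xi n^{1/4})\to\exp\{-\tfrac49\xi^4(3\gamma_4-2\gamma_3^2)\}<1 .
$$

## 4. Finite sample performance

For a random arrangement of $n/2$ values $+1$ and $n/2$ values $-1$, the formula of Gnedenko and Korolyuk (1951) gives, for integers $k\ge1$,
$$
P(\mathcal B_n\ge k/\sqrt n)=2\sum_{j\ge1}(-1)^{j-1}\binom n{n/2+jk}\Big/\binom n{n/2}.
$$

**Table 1.** Size (in %) of the nominal 5% test.

| | $n=30$ | $n=100$ | $n=500$ | $n=1000$ |
|---|---|---|---|---|
| Balanced signs, from the formula | 2.62 | 3.92 | 4.27 | 4.95 |
| Gaussian, simulated by Boutahar (2011) | 2.9 | 3.3 | 3.8 | 4.1 |

Both rows under-reject. The last entry of the first row is close to 5% because the critical value falls just below an atom. At the atoms the error is $O(1/n)$, so the lower bound in Theorem 1 cannot hold at each threshold separately.

## 5. Application to ranks and weighted empirical distributions

Theorems 1 and 2 remain valid when the data are replaced by scores computed symmetrically from the whole sample. Taking ranks gives the test of Pettitt (1979).

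They also cover weighted empirical distribution functions. Let $X_1,\dots,X_m$ be i.i.d. with continuous distribution function $F$, and let $w_1,\dots,w_m$ be real weights with $\sum w_i^2=1$.

**Corollary 4.** *The uniform distance between the law of $\sup_u|\sum_iw_i(1\{X_i\le u\}-F(u))|$ and Kolmogorov's law lies between $c\sum|w_i|^3$ and $C\sum|w_i|^3$.*

## Appendix. Proofs

### A1. A Wiener–Hopf identity for a finite population

Let $a_1,\dots,a_n$ be fixed real numbers, with $z=\sum a_i$ and $v=\sum a_i^2>0$. We do not yet assume $z=0$ or $v=1$. Define $L_p$ and $\delta$ as above, and put $z_+=\max(z,0)$. Arrange the items in uniformly random order, with partial sums $S_0=0,\dots,S_n=z$. Put $M=\max_kS_k$ and $M'=M-z$.

A nonempty word of distinct items is an *ascent* if its sum is positive and its proper nonempty prefixes have nonpositive sums. It is a *descent* if its sum is nonpositive and its proper nonempty prefixes have positive sums.

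Cut an arrangement when it first reaches $M$. The first part is, in a unique way, a sequence of ascents. The second part, read backwards, is in a unique way a sequence of descents. This is a bijection between arrangements and pairs of such sequences that together use each item once.

Let $H_1,H_2,\dots$ be the sums of the ascents and $-H_1',-H_2',\dots$ those of the descents. Then $\sum H_k=M$ and $\sum H_l'=M'$. Each height is at most the modulus of the last item of its word. Replacing $a$ by $-a$ exchanges the laws of $(H_k)$ and of the nonzero $(H'_l)$.

Let $\mathcal H$ be generated by the unordered collection of ascents and descents. Given $\mathcal H$, their two orders are independent and uniform. Put
$$
\alpha_k=\sum_{i<k}H_i,\qquad \beta_l=\sum_{j<l}H_j',\qquad s(u)=\sum_kH_k1\{\alpha_k<u\},\qquad s'(u)=\sum_lH'_l1\{\beta_l<u\},
$$
$$
Q_+=\sum H_k^2,\qquad Q_-=\sum H_l'^2,\qquad Q=Q_++Q_-\le v,\qquad R=\sum H_k^3+\sum H_l'^3 .
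$$
For $0\le u\le M$, the overshoot $o(u)=s(u)-u$ lies in $[0,\delta]$. Define $o'$ likewise from $s'$. Primes on $M,H,s,o$ always refer to the descents.

**Lemma 1.** *For real functions $\psi,\phi$, put $D(h,h')=\psi(h)+\psi(-h')-\psi(h-h')$. Then*
$$
\sum_i\psi(a_i)\,E\phi(M)=E\Big[\phi(M)\Big(\sum_k\psi(H_k)+\sum_l\psi(-H'_l)\Big)+\sum_{k,l}D(H_k,H_l')\,\phi\big(\max(\alpha_k,z+\beta_l)\big)\Big].
$$

**Proof.** Work in the commutative algebra generated by $e_1,\dots,e_n$ with $e_i^2=0$. Give the monomial $e_A=\prod_{i\in A}e_i$ the *height* $\sum_{i\in A}a_i$. We use three linear operations.

- $f[\cdot]$ multiplies each monomial by $f$ of its height.
- The subscripts $>$ and $\le$ keep the monomials of positive and of nonpositive height.
- $\partial$ multiplies $e_A$ by $\sum_{i\in A}\psi(a_i)$. It is a derivation and commutes with the other operations.

Let $\chi_+$ and $\chi_-$ be the generating functions of ascents and descents, and put $U_\pm=(1-\chi_\pm)^{-1}$. The generating function of all words is $G=(1-\sum e_i)^{-1}$. The bijection, applied to every subset of items, gives $G=U_+U_-$. Equivalently, $\sum e_i=\chi_++\chi_--\chi_+\chi_-$. Applying $\psi[\cdot]$ gives
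$$
\partial\sum e_i=(1-\chi_-)\psi[\chi_+]+(1-\chi_+)\psi[\chi_-]+\Gamma .
$$
Here $\Gamma$ enumerates pairs of an ascent and a descent, with heights $h$ and $-h'$, weighted by $D(h,h')$.

Multiply by $G$ and put $\Theta=U_+U_-\Gamma$. The left side becomes $\partial\log U_++\partial\log U_-$. Its first term has only positive heights, and its second only nonpositive heights. Hence
$$
\partial\log U_+=U_+\psi[\chi_+]+\Theta_>,\qquad \partial\log U_-=U_-\psi[\chi_-]+\Theta_\le .\tag{2}
$$
It follows that
$$
\partial\big(\phi[U_+]U_-\big)=\phi\big[U_+^2\psi[\chi_+]\big]U_-+\phi[U_+]U_-^2\psi[\chi_-]+\phi[U_+\Theta_>]U_-+\phi[U_+]\Theta_\le U_- .
$$
Take the coefficient of $e_1\cdots e_n$ and divide by $n!$. The left side gives $\sum\psi(a_i)E\phi(M)$. The first two terms on the right give the single sums.

In the last two terms, $\Theta$ contains a marked ascent $k$, a marked descent $l$, and all later ascents and descents. Its height is therefore $z+\beta_l-\alpha_k$. The argument of $\phi$ is $z+\beta_l$ when this height is positive, and $\alpha_k$ otherwise. ∎

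Take $\psi(h)=h^2$, so that $D=2hh'$, and take $\phi=1\{\cdot\ge u\}$ with $u\ge z_+$. We obtain
$$
v\,P(M\ge u)=E[Q;M\ge u]+2E\big[MM'-s(u)s'(u-z)\big].\tag{3}
$$
The last bracket is nonnegative, and it vanishes when $M<u$.

**Lemma 2.** *Let $d\ge0$, $u\ge z_+$ and $\eta>0$.*

*(a) $P(M\ge z_++d)\le2e^{-d/(3\sqrt v)}$.*

*(b) $\eta\,E[Q;M\ge u+\delta+\eta]\le L_3P(M\ge u)$, and the same holds with $R,L_4$ in place of $Q,L_3$.*

*(c) $E[R+Q_+M'+Q_-M]\le L_3\le E[R+3Q_+M'+3Q_-M]$.*

*(d) If $v=1$ and $|z|\le2$, then $E[Q;M\ge z_++d]\le CL_3e^{-d/3}$.*

**Proof.** (a) On $\{M\ge u+2\sqrt v\}$ we have $MM'-ss'\ge(M-s)(M'-s')\ge v$, since $\delta\le\sqrt v$. So (3) gives $P(M\ge u+2\sqrt v)\le\frac12P(M\ge u)$. Now iterate.

(b), (c) For $\psi(h)=|h|^3$ we have $hh'(h+h')\le D\le3hh'(h+h')$. For $\psi(h)=h^4$ we have $D\ge hh'(h^2+h'^2)$. Lemma 1 with $\phi=1$ gives (c). With $\phi=1\{\cdot\ge u\}$ it gives
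$$
L_3P(M\ge u)\ge E\big[Q_+(M'-s'(u-z))+Q_-(M-s(u))\big],
$$
and the analogous bound for $L_4$. This proves (b).

(d) For $d\ge2$, use (a) and (b) with $\eta=1$. It remains to prove $EQ\le CL_3$, and by symmetry it suffices to bound $EQ_+$.

Return to the algebra with $\psi(h)=h^2$, and write $\chi_\pm^{(p)}$ for $|h|^p[\chi_\pm]$. Then $\Theta=2U_+U_-\chi_+^{(1)}\chi_-^{(1)}$. Let $\langle\cdot\rangle$ be the coefficient of $e_1\cdots e_n$ divided by $n!$. For $Y=U_+^2U_-\chi_+^{(2)}$ we have
$$
EQ_+=\langle Y\rangle=\langle\partial Y\rangle=\big\langle Y(2\partial\log U_++\partial\log U_-)\big\rangle+\big\langle U_+^2U_-\,h^2[\partial\chi_+]\big\rangle .
$$
By (2), the first term is at most $2E[Q_+(Q+2MM')]$. For the second, (2) gives
$$
\partial\chi_+=\chi_+^{(2)}+(1-\chi_+)\Theta_>=\chi_+^{(2)}+\big(2U_-\chi_+^{(1)}\chi_-^{(1)}\big)_>+(\chi_+\Theta_\le)_> .
$$
To see the last equality, substitute $\Theta_>=\Theta-\Theta_\le$ and keep the positive heights. In the last two terms, the height of the product is at most that of its displayed ascent factor. So, coefficient by coefficient,
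$$
h^2[\partial\chi_+]\le\chi_+^{(4)}+2U_-\chi_+^{(3)}\chi_-^{(1)}+\chi_+^{(2)}\Theta .
$$
The second term is therefore at most $E[\sum H_k^4+2M'\sum H_k^3+2Q_+MM']$. Altogether,
$$
EQ_+\le E\big[Q_+(3Q+8MM')\big].
$$
On $\{M\le z_++2\}$ we use $M\le4$, $Q_+^2\le MR$ and $Q_-\le M'$. The bracket is then at most $C(R+Q_+M')$, and (c) applies. On the complement the bracket is at most $Q(3+8MM')$, and we integrate the bound already proved for $d\ge2$. ∎

### A2. Overshoots

The next lemma will be applied, given $\mathcal H$, to each of the two sequences of heights. Part (a) is an analogue of Lorden's (1970) inequality for sampling without replacement.

**Lemma 3.** *Let fixed numbers $H_1,\dots,H_r\ge0$ with sum $M>0$ be put in uniformly random order. Set $\kappa=\sum H_k^2/M$ and $\nu=\sum H_k^3/M$, so that $\kappa^2\le\nu$. For $0<u\le M$:*

*(a) $Eo(u)\le12\kappa$;*

*(b) $|2\int_0^uEo(t)\,dt-\kappa u|\le C\nu$;*

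*(c) $E\int_u^M(s(t)^2-t^2)\,dt\le(M-u)\sum H_k^2$.*

**Proof.** Let $\tau$ be the first index at which the partial sum reaches $u$.

(a) Fix a block of height $h\ge2\kappa$, and order the other blocks at random. Let $N$ of their $r$ partial sums, including $0$, fall in the window $[u-h,u)$. The fixed block is the one at position $\tau$ with probability $p=EN/r$.

Truncate the other heights at $h$, and let $\omega$ be their truncated total. The truncated heights of the blocks starting in the window add up to at most $2h$. The same holds for the blocks ending in it. Given the set of the first $j$ blocks, the expected truncated heights of the last and of the next block add up to at least $\omega/r$. Hence $p\omega\le4h$, and so $p(\omega+h)\le5h$.

Moreover $\omega+h\ge M-\sum H_k^2/h\ge M/2$. Thus $p\le10h/M$, which gives
$$
EH_\tau\le12\kappa,\qquad EH_\tau^2\le4\kappa^2+10\nu\le14\nu .
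$$
Since $o(u)\le H_\tau$, (a) follows.

(b) Put $q=\sum_{k\le\tau}H_k^2$ and $s=s(u)$. The sum $\sum_{i<j}H_iH_j(H_i-H_j)$ has mean zero, by reversing the order. So do its parts with $j<\tau$ and with $i>\tau$, by reversing the blocks before or after $\tau$. The remaining terms give
$$
M\,E(q-\kappa s)=E(H_\tau^2s-H_\tau q).
$$
Hence $|E(q-\kappa s)|\le14\nu$. Finally,
$$
2\int_0^uo(t)\,dt-\kappa u=(q-\kappa s)+\kappa\,o(u)-o(u)^2 .
$$

(c) Let $M_k=\alpha_k+H_k$, $t_k=(M_k-u)_+$ and $\ell_k=\min(H_k,t_k)$. The integral is at most $\sum M_k\ell_k^2$, and $\sum\ell_k=M-u$. Since $\min(h,t)/h$ decreases in $h$, Chebyshev's sum inequality with weights $H_i$ gives
$$
M_k\sum_{i\le k}H_i\min(H_i,t_k)\le\sum_{i\le k}H_i^2\ \sum_{i\le k}\min(H_i,t_k).
$$
Given the set of the first $k$ blocks, the $k$th is uniform in that set. Therefore $E[M_k\ell_k^2]\le E\ell_k\sum_iH_i^2$. Sum over $k$. ∎

### A3. The distribution of the maximum

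In this section $v=1$. For $u\ge z_+$ put
$$
\Phi(u)=e^{2u(u-z)},\qquad \Omega(u)=s(u)s'(u-z)-u(u-z),\qquad \Psi(u)=E[Q-2\Omega(u);M\ge u].
$$
By (3), $P(M\ge u)=T(u)+\Psi(u)$, where $T(u)=2E[MM'-u(u-z);M\ge u]$. Differentiating $T$ gives $d(\Phi T)=-\Psi\,d\Phi$. Also $T(z_+)=1-EQ$. Hence
$$
\Phi(x)P(M\ge x)-1=\Phi(x)\Psi(x)-EQ-\int_{z_+}^x\Psi\,d\Phi .\tag{4}
$$

**Lemma 4.** *If $|z|\le2$ and $x=z_++d$ with $d>0$, then*
$$
|P(M\ge x)-e^{-2x(x-z)}|\le CL_3(1+1/d)e^{-d/3}.
$$

**Proof.** On $\{M\ge x\}$ we have $M,M'\ge d$ and $0\le\Omega(x)\le(2d+3)(o(x)+o'(x-z))$. Lemmas 3(a) and 2(d) give $|\Psi(x)|\le CL_3(1+1/d)e^{-d/3}$.

Divide (4) by $\Phi(x)\ge e^{2d^2}$. Since $\int_0^Mo=Q_+/2$ and $\int_0^{M'}o'=Q_-/2$, the part $u\le z_++1$ of the integral in (4) is at most $C\,EQ$ in modulus. On the rest of the range, $(\log\Phi)'\ge4$, and so
$$
|\Psi(u)|\le CL_3e^{-d/3}\big(\Phi(x)/\Phi(u)\big)^{1/12}.
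$$
Integration gives the result. ∎

**Lemma 5.** *If $z=0$, then $EQ\ge cL_3$. Moreover, for $b,u\ge0$,*
$$
E(M^2-b)_+^2\le\tfrac12(1-EQ)e^{-2b},\qquad P(M\ge u)\le e^{2-2u^2}.
$$

**Proof.** Lemma 2(c) and $R\le MQ$ give $L_3\le4E[MQ]$. By Lemma 2(d), $4E[MQ;M>A]\le L_3/2$ for a large absolute constant $A$. Hence $EQ\ge L_3/(8A)$.

Put $T_j(b)=E(M^2-b)_+^j$. Integrating (3) against $d(u^2)$ over $u\ge\sqrt b$ gives
$$
T_1(b)=T_2(b)+\int_{\sqrt b}^\infty2u\,\Psi(u)\,du .
$$
We have $2\Omega(u)\le(s(u)^2-u^2)+(s'(u)^2-u^2)$. Lemma 3(c) therefore shows that $\int_u^\infty\Psi\ge0$ for every $u$. The weight $2u1\{u\ge\sqrt b\}$ is nondecreasing, so the integral in the display is nonnegative.

Thus $T_2\le T_1=-\frac12\,dT_2/db$, and $e^{2b}T_2(b)$ is nonincreasing. Also $T_2(0)\le T_1(0)=(1-EQ)/2$ by (3). The tail bound is trivial for $u\le1$. For $u>1$ it is Markov's inequality with $b=u^2-1$. ∎

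Still with $z=0$, apply Lemma 2(b) at level $u-2/u$ with $\eta=1/u$, and use Lemma 5. For $2\le u\le1/\delta$ this gives
$$
E[Q;M\ge u]\le CuL_3e^{-2u^2},\qquad E[R;M\ge u]\le CuL_4e^{-2u^2}.\tag{5}
$$
If $u\delta>1$, then $u^3L_3>1$. Since $Q\le1$, it follows that
$$
E[Q;M\ge u]\le Cu^3L_3e^{-2u^2}\quad\text{for all }u\ge2.\tag{6}
$$

**Lemma 6.** *Let $z=0$ and $\rho(x)=e^{2x^2}P(M\ge x)$. For $x\ge2$,*
$$
|\rho(x)-1|\le C(xL_3+x^4L_4).
$$
*For $2\le u\le x\le1/\delta$,*
$$
|\rho(x)-\rho(u)|\le C\{xL_3+x^2L_4+(x^4-u^4)L_4\}.
$$

**Proof.** If $x\delta>1$, then $x^4L_4>1$, and the first bound follows from Lemma 5. So let $x\delta\le1$. Equation (4) can be written as
$$
1-\rho(x)=E[Q\Phi(M);M<x]+2\Phi(x)E[\Omega(x);M\ge x]-2E\int_0^{M\wedge x}\Omega\,d\Phi .
$$
Here $\Omega(u)=u(o+o')+oo'$. For $M>0$ and $0\le u\le M$, put
$$
\epsilon(u)=2\int_0^uE[o(t)+o'(t)\mid\mathcal H]\,dt-uQ/M .
$$
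Then $\epsilon(0)=\epsilon(M)=0$. By Lemma 3, both $|\epsilon|$ and $E[oo'\mid\mathcal H]$ are at most $CR/M$.

Let $g(u)=4u^2\Phi(u)$, so that $u\,d\Phi=g\,du$. For $0\le m\le M$, integration by parts gives
$$
2E\Big[\int_0^m(o+o')g\,du\ \Big|\ \mathcal H\Big]=\frac QM\Big(m\Phi(m)-\int_0^m\Phi\,du\Big)+\epsilon(m)g(m)-\int_0^m\epsilon\,dg .
$$
Take $m=M\wedge x$. On $\{M<x\}$ the term $Q\Phi(M)$ cancels, and we obtain
$$
1-\rho(x)=\int_0^xJ(u)\,du+\Phi(x)E\big[2\Omega(x)-xQ/M-4x^2\epsilon(x);M\ge x\big],
$$
where
$$
J(u)=E\Big[\Phi(u)\frac QM+\frac{dg}{du}\,\epsilon(u)-8u\Phi(u)\,o(u)o'(u);\ M\ge u\Big].
$$
By (5) and Lemma 3(a), the boundary term is at most $C(xL_3+x^2L_4)$ in modulus, and $|J(u)|\le C(L_3+u^3L_4)$ for $2\le u\le x$. Finally, $\int_0^2|J|\le CE(Q+R)\le CL_3$ by Lemma 2. Both assertions follow. ∎

### A4. Two barriers

**Lemma 7.** *Let $v\le1$, with $z$ arbitrary. Suppose that $u$ and $u-z$ lie in $[x/2,2x]$, that $0\le h\le x/2$, and that $\delta\le x/8$. Then*
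$$
P(u\le M<u+h)\le Ce^{-x/24}(L_3x^{-3}+h/x).
$$

**Proof.** Subtract (3) at $u+h$ from (3) at $u$. At these levels $s,s'\le3x$. Also
$$
s(u+h)-s(u)\le h+o(u+h)1\{M\ge u+h\},
$$
and likewise for $s'$. Lemma 3(a) gives
$$
vP(u\le M<u+h)\le CE[Q;M\ge u]+CxhP(M\ge u).
$$
Apply Lemma 2(b) at level $u-x/4$ with $\eta=x/8$, and then Lemma 2(a). The right side is at most $C(L_3/x+xh)e^{-x/(12\sqrt v)}$. To conclude, note that $v^{-1}e^{-x/(12\sqrt v)}\le Cx^{-2}e^{-x/24}$. ∎

Let $V_x(z,t)$ be the probability that a Brownian bridge of duration $t$ from $z$ to $0$ stays in $(-x,x)$. For $|z|\le x$, the classical image and eigenfunction expansions are
$$
V_x(z,t)=\sum_{k\in\mathbb Z}(-1)^ke^{-2kx(kx+z)/t}=\frac{\sqrt{2\pi t}}{x}\,e^{z^2/(2t)}\sum_{j=1,3,5,\dots}e^{-j^2\pi^2t/(8x^2)}\cos\frac{j\pi z}{2x}.\tag{7}
$$

**Lemma 8.** *Let $v=1$.*

*(a) If $|z|\le2$ and $|z|<x\le8$, then*
$$
\Big|P\big(\max_k|S_k-z|<x\big)-V_x(z,1)\Big|\le\frac{CL_3}{x^3(x-|z|)} .
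$$
*(b) If $z=0$ and $x\ge8$, then*
$$
\Big|P\big(\max_k|S_k|\ge x\big)-\overline K(x)-2\big\{P(M\ge x)-e^{-2x^2}\big\}\Big|\le CL_3e^{-2x^2-x/30}.
$$

**Proof.** We may assume $\delta\le x/8$. This is automatic in (b), and if it fails in (a) the bound is trivial. Put $d=x-|z|$.

*Step 1: alternating passages.* Let $A_k^+$ be the event that the walk $S_j-z$ visits $[x,\infty)$, then $(-\infty,-x]$, and so on alternately, for $k$ visits in all. Let $A_k^-$ be the same event for the items $-a$. The indicator of leaving $(-x,x)$ equals
$$
\sum_{k\ge1}(-1)^{k-1}\big(1_{A_k^+}+1_{A_k^-}\big).
$$

Consider the *ascent points* $-z,\ -z+H_1,\ -z+H_1+H_2,\dots$ and the *descent points* $0,\ H_1',\ H_1'+H_2',\dots$. Both sequences end at $M'$. Put $t_0=0$. Let $t_k$ be the first point at or above $t_{k-1}+x$, chosen among the ascent points for odd $k$ and among the descent points for even $k$. Let $F_k$ be the event that $t_1,\dots,t_k$ exist.

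We claim that $P(A_k^+)=P(F_k)$. Cut an arrangement in $A_k^+$ at its $k$ successive first passages. Each upward piece is a sequence of ascents, and each downward piece is a sequence of descents. Decompose the remaining word as in A1. Now concatenate all the ascents in order, and all the descents in order. This is a bijection onto the pairs of sequences in $F_k$, because the position at each cut is the current ascent point minus the current descent point.

*Step 2: removing the overshoots.* We have $F_k\subset\{M'\ge kx\}$, with equality for $k=1$. Let $k\ge2$, and let $W$ be the sum of the overshoots $t_j-t_{j-1}-x$ over the completed stages $j\le k-1$.

Each stage has to climb at least $d$. Given $\mathcal H$ and the earlier stages, the unused heights are in uniformly random order. Lemma 3(a) therefore gives $E[W\mid\mathcal H]\le12kQ/d$.

Suppose that $M'\ge kx$ and that $F_k$ fails. Then either $W\ge x/2$, or else $W<x/2$, $F_{k-1}$ holds and $kx\le M'<kx+W$. We bound the first case by Markov's inequality.

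In the second case, condition on the ascents and descents used in the first $k-1$ stages. The remaining pair of sequences is that of a random arrangement of the unused items. The distances from the two current points to $kx$ lie in $[x/2,2x]$, so Lemma 7 applies with $h=W$. Together the two cases give
$$
0\le P(M'\ge kx)-P(F_k)\le\frac{Ck}{xd}E[Q;M'\ge kx]+Ce^{-x/24}E\Big[\frac{L_3}{x^3}+\frac{kQ}{xd};\ M'\ge(k-1)x\Big].\tag{8}
$$

*Step 3: summation.* In case (a), Lemma 2(a) and (d) bound the sum of (8) over $k$ by $CL_3/(x^3d)$. Lemma 4 gives
$$
\sum_{k\ge1}\big|P(M'\ge kx)-e^{-2kx(kx+z)}\big|\le CL_3/(xd).
$$
Add the corresponding terms for $-a$ and use the first series in (7).

In case (b), $M=M'$, and its law is the same for $a$ and $-a$. By (6) and Lemma 5, the sum of (8) over $k\ge2$ is at most $CL_3\,x\,e^{-2x^2-x/24}$. By Lemma 6,
$$
\sum_{k\ge2}\big|P(M\ge kx)-e^{-2k^2x^2}\big|\le CL_3x^4e^{-8x^2}.
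$$
This proves (b). ∎

### A5. Proof of Theorems 1 and 2

The assertions are immediate for a constant sample. Otherwise, given the order statistics, we are in the setting above with $z=0$, $v=1$ and $\mathcal B_n=\max|S_k|$. We write $P$ for $P^*$.

**Theorem 1(i).** For $x\ge8$, use Lemmas 8(b) and 6. For $1\le x\le8$, use Lemma 8(a). For $x\le1$ the bound in Lemma 8(a) deteriorates, and we recover the loss by splitting the path.

Generate the order by independent uniform times, and let $I$ be the set of items with time at most $1/2$. Put
$$
Z=\sum_{i\in I}a_i,\qquad v_1=\sum_{i\in I}a_i^2,\qquad v_2=1-v_1 .
$$
Then $E(v_1-\frac12)^2=L_4/4$. So the event $|v_1-\frac12|>\frac14$ has probability at most $4L_3$ and may be discarded.

The variable $Z$ is half a Rademacher sum with coefficients $a_i$. The classical Berry–Esseen theorem gives, for every function $f$ of bounded variation,
$$
|Ef(Z)-Ef(B(\tfrac12))|\le CL_3\,\mathrm{TV}(f).\tag{9}
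$$

Given $I$, the two halves of the path are independent. Reading the first half backwards, each runs from $Z$ to $0$. Let $p_1,p_2$ be their conditional probabilities of staying in $(-x,x)$. Then $P(\mathcal B_n<x)=E[p_1p_2;|Z|<x]$. Put $V_i=V_x(Z,v_i)$ and $d=x-|Z|$.

By the second series in (7), for $x\le2$ and $\frac14\le t\le\frac34$, the function $V_x$ and its partial derivatives up to order two are at most $Ce^{-c/x^2}$ in modulus. Since $V_x(\pm x,t)=0$, we also have $V_i\le Cd\,e^{-c/x^2}$.

Apply Lemma 8(a), after rescaling, to the barriers $x$ and $2x$. Decreasing $c$ if necessary, and putting $\eta=e^{-c/x^2}+L_3x^{-4}$, we get
$$
|p_i-V_i|\le CL_3x^{-3}/d,\qquad p_i+V_i\le C\eta .
$$
Therefore
$$
|p_1p_2-V_1V_2|\le CL_3x^{-3}e^{-c/x^2}+C\min(\eta,\,L_3x^{-3}/d)^2 .
$$
By (9), the last term has expectation at most $CL_3(\eta x^{-3}+\eta^2)$ on $\{|Z|<x\}$. The whole error is thus at most $CL_3$ when $x\ge x_*:=L_3^{1/7}$.

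The product $V_x(Z,v_1)V_x(Z,1-v_1)$ is even in $v_1-\frac12$. Replacing it by $V_x(Z,\frac12)^2$ therefore costs at most $CL_4$ in expectation. By (9) and the Markov property of $B$,
$$
E[V_x(Z,\tfrac12)^2;|Z|<x]=1-\overline K(x)+O(L_3).
$$
This proves (i) for $x_*\le x\le1$. For $x<x_*$, use monotonicity and $1-\overline K(x_*)\le Ce^{-c/x_*^2}\le CL_3$.

**Theorem 1(ii).** Let $\Delta(x)=\overline K(x)-P(\mathcal B_n\ge x)$ and $b\ge64$. By Lemma 5,
$$
\int_b^\infty2(t-b)\{e^{-2t}-P(M^2\ge t)\}\,dt=\tfrac12e^{-2b}-E(M^2-b)_+^2\ge cL_3e^{-2b}.
$$
Lemma 8(b) then gives
$$
\int_b^\infty2(t-b)\Delta(\sqrt t)\,dt\ge L_3e^{-2b}\big(c-Ce^{-\sqrt b/30}\big).
$$
Fix an absolute constant $b$ for which the last bracket is positive. By (i), the integral can be cut at an absolute upper limit while keeping at least half of this lower bound. Normalizing the weight defines $\pi$. Taking expectations in (i) and (ii) gives (1).

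**Theorem 2.** The ratio is bounded, by Lemma 5 and $\overline K(x)\ge e^{-2x^2}$. For $x\le8$ the other bound follows from Theorem 1(i). For $x\ge8$ it follows from Lemmas 8(b) and 6. ∎

### A6. Proof of Theorem 3

By Lemma 8(b), it suffices to evaluate $\rho(x)$. Put $\lambda=4x$ and $g(h)=(\cosh\lambda h-1)/h$.

We use a classical formula of Spitzer (1956). Multiplication by the height is a derivation, so $U_+\,h[\chi_+]=h[\log U_+]$. Also $\log U_+$ is the positive-height part of $\log G=\sum_k(\sum e_i)^k/k$. Apply $g[\cdot]$, multiply by $G$, and take the top coefficient. This gives
$$
E\sum_kH_k\,g(\alpha_k+H_k)=\sum_{k=1}^n\frac1kE[\cosh\lambda S_k-1;\ S_k>0].
$$
Let $X_t$ be the sum of the items whose independent uniform times are at most $t$. Add to the last display the same formula for $-a$. Since $X_{1-t}$ has the law of $-X_t$, the two right sides add up to
$$
\int_0^1(E\cosh\lambda X_t-1)\frac{dt}t=\frac12\int_0^1\frac{Ee^{\lambda X_t}-1}{t(1-t)}\,dt .\tag{10}
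$$

Each left side lies between $E\int_0^Mg(u)\,du$ and $E\int_0^Mg(u+\delta)\,du$. Uniformly in $u\ge1$, we have $g(u+\delta)/g(u)\to1$. The range $u\le1$ contributes at most $e^{O(x)}$.

The weight $g(u)e^{-2u^2}$ concentrates on $|u-x|\le\sqrt x$. On this range $\rho(u)=\rho(x)+o(1)$ by Lemma 6, because $L_3\le L_4^{1/2}=O(x^{-2})$. Since $\rho$ is bounded, (10) equals
$$
\frac{\sqrt{2\pi}}{2x}e^{2x^2}\{\rho(x)+o(1)\}.
$$

On the other hand, $\lambda\delta\to0$ and $\lambda^4L_4=O(1)$. Uniformly in $t$,
$$
\log Ee^{\lambda X_t}=t(1-t)\Big\{\frac{\lambda^2}2+\frac{\lambda^3w}6(1-2t)+\frac{\lambda^4L_4}{24}\big(1-6t(1-t)\big)+o(1)\Big\}.
$$
At $t=\frac12-u/\lambda$ with $u$ bounded, this is
$$
\frac{\lambda^2}8-\frac{u^2}2+\frac{\lambda^2w}{12}u-\frac{\lambda^4L_4}{192}+o(1).
$$
Since $\lambda^2w$ is bounded, the integrand has a Gaussian majorant in $u$ for $t\in[\frac14,\frac34]$. The remaining values of $t$ contribute at most $e^{3\lambda^2/32+O(\lambda)}$, by $e^y-1\le ye^y$. So (10) also equals
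$$
\frac{\sqrt{2\pi}}{2x}e^{2x^2}\Big\{\exp\Big(\frac{\lambda^4w^2}{288}-\frac{\lambda^4L_4}{192}\Big)+o(1)\Big\}.
$$
Comparing the two expressions proves the theorem. ∎

### A7. Proof of the corollaries

**Corollary 1.** Normalize $\sum\sigma_t^2=1$, and put $\ell=\sum\sigma_t^3$. The law of $L_3$ does not depend on the order of the variances. Write $L_3=N/V^{3/2}$, with $N=\sum|y_t-\widehat\mu|^3$ and $V=\sum(y_t-\widehat\mu)^2$.

We have $EV\ge\frac12$, $\mathrm{var}(V)\le2\ell$ and $c\ell\le EN\le C\ell$. Hence $EL_3\le8EN+P(V<\frac14)\le C\ell$.

Conversely, $EV^3\le15$ and the residuals are Gaussian, so Cauchy–Schwarz gives $E[NV^{3/2}]\le C\,EN$. Therefore $EL_3\ge(EN)^2/E[NV^{3/2}]\ge c\ell$. Now apply (1).

**Corollary 2.** If $Ey_1^2=\infty$, truncation and Cauchy–Schwarz give, almost surely,
$$
\frac1n\sum|y_t|=o\Big(\Big(\frac1n\sum y_t^2\Big)^{1/2}\Big).\tag{11}
$$

(a) Since $\delta^3\le L_3\le\delta$, (1) shows that $\Delta_n\to0$ if and only if $\delta\to0$ in probability. This holds when the variance is finite. When it is infinite, (11) shows that the condition is equivalent to $\max y_t^2/\sum y_t^2\to0$ in probability. By O'Brien (1980), this is equivalent to the slow variation of $u\mapsto E[y_1^2;|y_1|\le u]$. That property characterizes the domain of attraction of the normal law.

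(b) Suppose the third moment is finite, and standardize. The inequality of von Bahr and Esseen (1965) with exponent $3/2$, together with Chebyshev's inequality, gives $P(\widehat\sigma^2<\frac12)\le Cn^{-1/2}E|y_1|^3$. The stated bound follows from (1).

Suppose the third moment is infinite. Then $\sqrt nL_3\to\infty$ almost surely. With finite variance this follows from the strong law. With infinite variance it follows from (11) and $\sqrt nL_3\ge\sqrt n/L_1$. Fatou's lemma and (1) complete the proof.

**Corollary 3.** In (a), the Marcinkiewicz–Zygmund law gives $L_4=o(n^{4/p-2})$ almost surely. In (b), almost surely $nL_4\to\gamma_4$, $\sqrt n\,w\to\gamma_3$ and $n^{1/4}\delta\to0$. Apply Theorems 2 and 3, using $L_3\le L_4^{1/2}$, and then bounded convergence. The limit in (b) is less than one because $\gamma_4\ge\gamma_3^2$ and $\gamma_4\ge1$.

**Corollary 4.** Append to the weights $N$ items equal to $-\sum w_i/N$, and order all items by independent uniform times. As $N\to\infty$, the sum of squares tends to $1$ and the sum of absolute cubes tends to $\sum|w_i|^3$. By the Glivenko–Cantelli theorem, the maximal absolute partial sum converges in law to the stated supremum. Both parts of Theorem 1 pass to the limit. ∎
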